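\documentclass[11pt]{article}
\usepackage[top=1in,bottom=1in,left=0.8in,right=0.8in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\EDale}{\mathcal{E}_{\mathrm{Dale}}}
\newcommand{\Eexc}{\mathcal{E}_{\mathrm{exc}}}
\newcommand{\Elin}{\mathcal{E}_{\mathrm{lin}}}
\newcommand{\Eany}{\mathcal{E}_{\mathrm{any}}}

\title{Sparse synapses obeying Dale's law can transmit\\ subthreshold membrane potentials}
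\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schmutz showed that linear readouts of $N$ spike trains can recover the $N$ underlying membrane potentials when these span a random subspace of dimension $1\ll P\ll N$. That network is all-to-all and violates Dale's law. Can a few synapses with prescribed signs do the same? We prove that they can, and we determine how many are needed. With $K\gg1$ synapses per neuron, perfect transmission is possible if and only if $K\log(eN/K)/P\to\infty$. When this holds, synapses of a single strength obeying Dale's law suffice; otherwise even nonlinear readouts fail. For sparse networks at the threshold, we compute the optimal linear error exactly and show that Dale's law does not increase it. We also find the exact price of removing inhibition.
\end{abstract}

A cortical neuron listens to a small fraction of the neurons around it, and each of those neurons is either excitatory or inhibitory, a rule known as Dale's law. A theory of what one population can tell another has to work within these two constraints.

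Schmutz \cite{Sch25}, building on concentration results for spiking networks \cite{SchBre25}, proved that a population can transmit even the part of its membrane potentials that lies below the firing threshold. In that theorem, $N$ potentials fluctuate in a random subspace of dimension $P$, and the error of a linear readout of the spikes vanishes if $P\to\infty$ and $P/N\to0$. The weights are proportional to the covariances of the potentials. Every readout therefore has $N-1$ inputs, and every presynaptic neuron makes synapses of both signs. Transmission under sparsity or sign constraints is posed in \cite{Sch25} as an open problem. We solve it with both constraints imposed at once, and we replace the sufficient condition $P/N\to0$ by a necessary and sufficient one.

We use the model of \cite{Sch25}. Let $\bxi$ be an $N\times P$ matrix of i.i.d.\ standard normal variables, with rows $\bxi_1,\dots,\bxi_N$, and let $\bC:=\bxi\bxi^{\mathrm T}/P$. Given $\bxi$, the potentials $(V_1(t),\dots,V_N(t))$ form a continuous stationary process whose law at each time is $\mathcal N(\mathbf 0,\bC)$. Given $\bxi$ and the potentials, the spike trains $S_j$ are independent Poisson processes with rates $\phi(V_j(t))$. Throughout, $\phi:\R\to\R_+$ is non-constant and non-decreasing, and grows at most polynomially. An example is the step function $\rho\,\mathbf 1\{v\ge\theta\}$. We fix a time bin of length $\Delta t$ and denote averages over it by a bar, so that $\Delta t\,\overline S_j$ is a spike count. A linear readout and its error are
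\begin{equation}\label{eq:readout}
\widehat V_i:=h_i+\sum_{j\ne i}W_{i,j}\overline S_j,\qquad
\mathcal E:=\frac1N\sum_{i=1}^N\E\big(\widehat V_i-\overline V_i\big)^2,
\end{equation}
where the weights $W_{i,j}$ and offsets $h_i$ may depend on $\bxi$. As in \cite{Sch25}, readout $i$ has no input from neuron $i$.

How small can the error be if each readout has at most $K$ inputs, where $1\le K\le N$? To express Dale's law, we give each presynaptic neuron a type $\epsilon_j\in\{+1,-1\}$. The types are fixed before $\bxi$ is drawn, and each type has at least $fN$ members, for a fixed $f\in(0,1/2]$. We consider the infimum of $\mathcal E$ over four classes of readouts with at most $K$ inputs each:
\begin{itemize}
\item $\EDale$: linear readouts with no offsets and $W_{i,j}\in\{0,\epsilon_j\omega\}$, where the strength $\omega>0$ is deterministic and common to all synapses;
\item $\Eexc$: linear readouts with arbitrary offsets and $W_{i,j}\ge0$ (all neurons are excitatory);
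\item $\Elin$: linear readouts with arbitrary offsets and weights;
\item $\Eany$: readout $i$ chooses its inputs $j\neq i$ as a function of $\bxi$, and is an arbitrary measurable function of $\bxi$ and of their spike times in a fixed bounded window containing the bin.
\end{itemize}
Thus $\Eany\le\Elin\le\min(\EDale,\Eexc)$. Lower bounds require some assumption on the time course of the potentials, since otherwise $\overline V_i$ could vanish identically. For them we use the following one, which holds for the processes simulated in \cite{Sch25}.
\begin{quote}
\textbf{(G)} $V_i(t)=\bxi_i\cdot\X(t)/\sqrt P$, where $\X$ is independent of $\bxi$ and its $P$ coordinates are i.i.d.\ copies of a fixed continuous, centered, stationary Gaussian process $X$, with autocovariance $r$, $r(0)=1$, and $\Var\overline X>0$.
\end{quote}
Limits are taken as $N\to\infty$, with $P$ and $K$ depending on $N$. The symbol $\lesssim$ hides constants that do not depend on $N,P,K$. The answer to our question is governed by
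\[
R_N:=\frac{K\log(eN/K)}{P}.
\]

\begin{theorem}\label{thm:threshold}
\leavevmode
\begin{itemize}
\item[(a)] For all $N,P,K$, we have $\EDale\lesssim R_N^{-1}+K^{-2/3}+P^{-1}$.
\item[(b)] If $P,K,R_N\to\infty$, then $\Eexc\to0$.
\end{itemize}
Suppose now that \textup{(G)} holds and that $P,K\to\infty$.
\begin{itemize}
\item[(c)] If $R_N$ is bounded, then $\liminf\Eany>0$.
\item[(d)] If $\log N=o(P)$, then $\Elin\gtrsim(1+R_N)^{-1}$ for large $N$.
\end{itemize}
In particular, each of the four errors then tends to $0$ if and only if $R_N\to\infty$.
\end{theorem}

For $K=N$ we have $R_N=N/P$. Part (a) then gives perfect transmission under the hypotheses of \cite{Sch25}, now with Dale's law, and part (c) shows that the condition $P/N\to0$ cannot be weakened. Under the same hypotheses, one can also take $K=\lceil P/\sqrt{\log(N/P)}+\sqrt P\,\rceil$, which is $o(P)$. \emph{A readout therefore needs fewer synapses than the potentials have dimensions.} For $N=P^2$, say, any $K\gg P/\log P$ suffices. The wiring rule behind (a) is simple: the neurons of each type are split into groups, and readout $i$ takes one input from each group, namely the neuron with the largest $\epsilon_jC_{i,j}$. By (d), the term $R_N^{-1}$ has the optimal order.

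At the threshold, the optimal error of a sparse network can be computed. Let $Z$ be standard normal, let $H_k$ be the orthonormal Hermite polynomials, and put
\[
a_k:=\E[\phi(Z)H_k(Z)],\qquad
\kappa_k:=\frac1{\Delta t^2}\int_0^{\Delta t}\!\!\int_0^{\Delta t}r(t-t')^k\,\rd t\,\rd t',\qquad
\lambda:=\frac{a_0/\Delta t+\sum_{k\ge2}\kappa_ka_k^2}{\kappa_1a_1^2}.
\]
Here $\kappa_1$ is the error of the zero readout. The number $\lambda\in(0,\infty)$ is the noise-to-signal ratio of a single neuron: if its potential has unit variance, the squared correlation between $\overline S_j$ and $\overline V_j$ is $1/(1+\lambda)$.

\begin{theorem}\label{thm:exact}
Assume \textup{(G)}, $K\to\infty$, $K/N\to0$ and $R_N\to R\in[0,\infty)$. Then $\EDale$, $\Eexc$ and $\Elin$ all converge to $\kappa_1D$, where $D$ is the unique solution in $(0,1]$ of
\begin{equation}\label{eq:law}
\log\frac1D+\lambda\Big(\frac1D-1\Big)=2R.
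\end{equation}
\end{theorem}

In this regime, the choice of presynaptic partners does all the work. Freely adjustable signs and strengths bring no asymptotic gain over identical synapses obeying Dale's law. Inhibition does matter when synapses are plentiful, as the last result shows. Its hypothesis $a_2\ne0$ holds for the step function whenever $\theta\ne0$.

\begin{theorem}\label{thm:exc}
Assume \textup{(G)}, $a_2\ne0$, $K=N$, $P/N\to0$ and $\log N=o(\sqrt P)$. Then
\[
\Eexc=(1+o(1))\,\frac{\kappa_2a_2^2}{2a_1^2\log(N/P)}.
\]
\end{theorem}

For $N=P^2$, the best excitatory network thus has an error of order $1/\log P$, whereas any fixed fraction of inhibitory neurons brings it down to order $1/P$. The cause is a small fluctuation shared by all the firing rates, which excitatory synapses cannot subtract.

The proofs are given in Appendices~\ref{sec:proofs} and~\ref{sec:lemmas}. The latent representation and the separation of bias and variance are taken from \cite{Sch25}. Mixed-sign decoders can also be made to respect Dale's law by adding interneurons \cite{ParAnd08}; here no neuron is added. The closest relatives of Theorem~\ref{thm:exact} concern the noiseless approximation of a vector by a few Gaussian vectors \cite{FleRan06,VenTat17,GamZad17}. Setting $\lambda=0$ in \eqref{eq:law} gives Shannon's formula $D=e^{-2R}$. Venkataramanan and Tatikonda \cite{VenTat17} proved, by a second moment method, that sparse regression codes attain it when $N$ is a large enough power of $K$. Taking one vector per group is the design of these codes \cite{JosBar12}, and selecting by correlation within a group appears in \cite{VenSar14}. Our setting requires a treatment of nonlinear Poisson neurons, and we let $N/K$ diverge arbitrarily slowly. That a nonlinearity acts like a ridge penalty is familiar from kernel random matrices \cite{ElK10}; we need this to hold simultaneously for exponentially many sets of neurons. The device of strengthening a second moment bound by concentration is due to Frieze \cite{Fri90}.

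Some questions remain. We have kept the Wishart covariance of \cite{Sch25}. When $K$, $N$ and $P$ are all proportional, we prove that the error stays positive but do not compute it. The optimal wiring in Theorem~\ref{thm:exact}, unlike that in Theorem~\ref{thm:threshold}, is found by exhaustive search. Finally, Theorem~\ref{thm:exact} suggests a test of the model with joint recordings of spikes and potentials. The relative error of the best sparse linear decoder of a held-out potential should depend on $K$ and $N$ only through $K\log(N/K)$, along a curve whose parameter $\lambda$ can be measured in single cells.

\appendix
\section{Proofs of the theorems}\label{sec:proofs}

We first prove Theorem~\ref{thm:threshold}(a,b) by bounding the variance and the bias of explicit readouts. We then derive an exact expression for the error under (G), from which Theorem~\ref{thm:exact} and the linear lower bounds follow. Lemmas are stated where they are needed and proved in Appendix~\ref{sec:lemmas}.

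We fix a readout $i$; all estimates are uniform in $i$. We write w.h.p.\ for ``with probability tending to $1$''. Put $\A_j:=\bxi_j/\sqrt P$, $\sigma_j:=\|\A_j\|$ and $\bu:=\A_i/\sigma_i$. For $j\ne i$, decompose
\[
\A_j=\frac{g_j}{\sqrt P}\,\bu+\B_j,\qquad \B_j\perp\bu.
\]
Given $\bxi_i$, the $g_j$ are standard normal, the $\sqrt P\B_j$ are standard normal vectors in $\bu^\perp$, and all are independent. Note that $C_{i,j}=\sigma_ig_j/\sqrt P$.

We use the following standard facts \cite{BouLug13,Ver18}. A $1$-Lipschitz function of a standard normal vector has variance at most $1$, and deviates from its mean by $z$ or more in a given direction with probability at most $e^{-z^2/2}$. The same bound holds for the probability that the vector lies at distance more than $z$ from a set of probability at least $1/2$ (isoperimetry). A $K\times P$ standard normal matrix has expected operator norm at most $\sqrt K+\sqrt P$. Finally, the maximum $Y_M$ of $M\ge2$ independent standard normal variables, with mean $\mu_M$, satisfies
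\begin{equation}\label{eq:max}
\mu_M\gtrsim\sqrt{\log M},\qquad \E|Y_M|^q\lesssim(\log M)^{q/2}\ \text{ for each fixed } q\geq 1,\qquad \mu_M^2\sim2\log M\ \text{ as }M\to\infty.
\end{equation}

\subsection*{Excitation and inhibition transmit the potentials (Theorem~\ref{thm:threshold}(a)):}

For any linear readout, let $T(t):=h_i+\sum_jW_{i,j}\phi(V_j(t))$. Given $\bxi$ and the potentials, the $\overline S_j$ are independent, with means $\overline{\phi(V_j)}$ and variances $\overline{\phi(V_j)}/\Delta t$. By Jensen's inequality for the time average,
\begin{equation}\label{eq:jensen}
\E(\widehat V_i-\overline V_i)^2\le\frac1{\Delta t}\E\sum_jW_{i,j}^2\phi(V_j)+\E(T-V_i)^2.
\end{equation}
The right-hand side involves a single time. Even without (G), we may therefore take $V_j=\A_j\cdot\X$ in it, where $\X$ is a standard normal vector independent of $\bxi$.

Take $n$ groups of $M\ge2$ neurons of each type, disjoint and not containing $i$. Write $L:=\log M$ and suppose that $L\le2P$. In each group, select the neuron with the largest $\epsilon_jg_j$ and give it the weight $\epsilon_j\omega$, where
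\[
\omega:=\frac{\sqrt P}{2n\mu_Ma_1}.
\]
The other weights and the offset are zero. Let $x:=\bu\cdot\X$ and $\tau:=\|\X-x\bu\|/\sqrt P$. Then $V_i=\sigma_ix$, $x$ is standard normal, and $P\tau^2$ has the law $\chi^2_{P-1}$. Given $(\bxi_i,\X)$, the potentials of the selected neurons are independent. The one selected in a group of type $\epsilon$ has the law of
\[
\epsilon m+\tau Z,\qquad m:=xY_M/\sqrt P,
\]
where $Y_M$ and $Z$ are independent of each other and of $(\bxi_i,\X)$. For each fixed $q\geq 1$, \eqref{eq:max} and the moments of the chi-squared law give
\begin{equation}\label{eq:moments}
\|m\|_{L^q}\lesssim\sqrt{L/P}\lesssim1,\qquad \|\tau-1\|_{L^q}+\|\sigma_i-1\|_{L^q}\lesssim P^{-1/2},\qquad \|1/\tau\|_{L^q}\lesssim1,
\end{equation}
the last bound for $P\ge q+2$. We will use finitely many values of $q$, which depend only on $\phi$, so we assume $P\ge P_0(\phi)$. The variable $Z$ smooths the transfer function.

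\begin{lemma}\label{lem:smooth}
The function $F(m,\tau):=\E\phi(m+\tau Z)$ is smooth on $\R\times(0,\infty)$, and each of its partial derivatives is bounded by a polynomial in $|m|$, $\tau$ and $1/\tau$. We have
\[
F(0,1)=a_0>0,\qquad \partial_mF(0,1)=a_1>0,\qquad \partial_\tau F(0,1)=\sqrt2\,a_2.
\]
Moreover, $\sigma\mapsto\phi(\sigma Z)$ is continuous from $(0,\infty)$ to $L^2$.
\end{lemma}

By \eqref{eq:moments} and the polynomial growth of $\phi$, the rates of the selected neurons have bounded second moments. Conditional independence gives
\begin{equation}\label{eq:variance}
\frac1{\Delta t}\E\sum_jW_{i,j}^2\phi(V_j)+\E\Var(T\mid\bxi_i,\X)\lesssim n\omega^2\lesssim\frac P{nL}.
\end{equation}
For the bias, let $\E_Y$ denote the expectation over $Y_M$ alone. We expand $F$ in $m$, where the even orders cancel. By Lemma~\ref{lem:smooth}, \eqref{eq:moments} and H\"older's inequality, the third-order remainder has $L^2$ norm $\lesssim(L/P)^{3/2}$. Since $n\omega\lesssim\sqrt{P/L}$,
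\[
\E[T\mid\bxi_i,\X]=n\omega\,\E_Y\big[F(m,\tau)-F(-m,\tau)\big]=\frac{\partial_mF(0,\tau)}{a_1}\,x+O_{L^2}(L/P).
\]
In the same way, the mean value theorem in $\tau$ gives
\begin{equation}\label{eq:slope}
\frac{\partial_mF(0,\tau)}{a_1}\,x=x+O_{L^2}(P^{-1/2})=V_i+O_{L^2}(P^{-1/2}).
\end{equation}
Inserting these bounds in \eqref{eq:jensen}, we obtain
\begin{equation}\label{eq:dale}
\E(\widehat V_i-\overline V_i)^2\lesssim\frac P{nL}+\frac{L^2}{P^2}+\frac1P.
\end{equation}

If $K<4/f$ or $P<P_0$, the zero readout, whose error is at most $1$, proves (a). Otherwise, take
\[
n:=\lfloor fK/4\rfloor,\qquad M:=\big\lfloor2\min\{N/K,\ \exp(PK^{-1/3})\}\big\rfloor.
\]
Then $2n\le K$, $nM\le fN/2\le fN-1$ and $L\le2P$, so the construction is admissible. Also $n\gtrsim K$, and $L$ is within constant factors of $\min\{\log(eN/K),\,1+PK^{-1/3}\}$. Hence \eqref{eq:dale} implies (a).

\subsection*{Excitation alone transmits the potentials (Theorem~\ref{thm:threshold}(b)):}

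Use the same selection with only $n$ groups, all excitatory, and with $\omega:=\sqrt P/(n\mu_Ma_1)$ and $h_i:=-n\omega a_0$. The bound \eqref{eq:variance} still holds. A first-order expansion in $m$ and \eqref{eq:slope} now give
\[
\E[T\mid\bxi_i,\X]=n\omega\,\E_Y[F(m,\tau)-a_0]=U+V_i+O_{L^2}\big(\sqrt{L/P}\big),\qquad U:=\frac{\sqrt P}{\mu_Ma_1}\big(F(0,\tau)-a_0\big).
\]
The term $U$ is the shared fluctuation mentioned after Theorem~\ref{thm:exc}. We have shown that
\begin{equation}\label{eq:exc}
\frac1{\Delta t}\E\sum_jW_{i,j}^2\phi(V_j)+\E(T-V_i-U)^2\lesssim\frac P{nL}+\frac LP,
\end{equation}
and $\E U^2\lesssim1/L$ by Lemma~\ref{lem:smooth} and \eqref{eq:moments}. Now choose
\[
n:=\Big\lceil\frac K{\sqrt{\min(R_N,K)}}\Big\rceil,\qquad
M:=\Big\lfloor\min\Big\{\frac{N-1}n,\ \exp\frac P{\sqrt{\min(n,P)}}\Big\}\Big\rfloor.
\]
Then $n\to\infty$ and $n=o(K)$, so $L\to\infty$ and $L/P\to0$. Moreover, $nL/P\gtrsim\min(\sqrt{R_N},\sqrt n)\to\infty$. Part (b) follows from \eqref{eq:jensen} and \eqref{eq:exc}.

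\subsection*{For sparse readouts, spiking acts as a ridge penalty:}

From now on we assume (G). Let $a_k(\sigma):=\E[\phi(\sigma Z)H_k(Z)]$. For a linear readout, put
\[
e_i:=\E\big[(\widehat V_i-\overline V_i)^2\mid\bxi\big],\qquad w_j:=W_{i,j}\,a_1(\sigma_j)/\sigma_j.
\]
For any vector $w$ indexed by $j\ne i$, define $p(w):=\sum_jw_jg_j/\sqrt P$ and $b(w):=\|\sum_jw_j\B_j\|^2$, so that
\begin{equation}\label{eq:pb}
\Big\|\A_i-\sum_jw_j\A_j\Big\|^2=(\sigma_i-p(w))^2+b(w).
\end{equation}

\begin{lemma}\label{lem:error}
We have $0\le\kappa_k\le1$, $\kappa_1,\kappa_2>0$, and
\begin{equation}\label{eq:error}
\begin{split}
e_i={}&\Big(h_i+\sum_jW_{i,j}a_0(\sigma_j)\Big)^2+\kappa_1\Big\|\A_i-\sum_jw_j\A_j\Big\|^2\\
&+\frac1{\Delta t}\sum_jW_{i,j}^2a_0(\sigma_j)+\sum_{k\ge2}\kappa_k\Big\|\sum_jW_{i,j}a_k(\sigma_j)(\A_j/\sigma_j)^{\otimes k}\Big\|^2.
\end{split}
\end{equation}
\end{lemma}

We call $K\to\infty$, $K/N\to0$, $R_N\to R<\infty$ the \emph{critical regime}. In this regime $K=o(P)$ and $\log N\le\log K+R_NP/K=o(P)$. The number of sets of at most $K$ neurons is at most $(eN/K)^K=e^{R_NP}$. For such a set $J$, let $\A_J$ be the matrix with rows $\A_j$, $j\in J$.

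\begin{lemma}\label{lem:uniform}
If $\log N=o(P)$, then w.h.p.\ $\max_{j,l}|C_{j,l}-\delta_{j,l}|=o(1)$. In the critical regime we also have, w.h.p.,
\[
\max_{|J|\le K}\|\A_J\|_{\mathrm{op}}=O(1),\qquad \max_{|J|\le K}\ \sum_{j,l\in J,\ j\ne l}C_{j,l}^4=o(1).
\]
\end{lemma}

Work in the critical regime, on the event of Lemma~\ref{lem:uniform}. The second line of \eqref{eq:error} is a quadratic form in the weights. By the $L^2$ continuity in Lemma~\ref{lem:smooth}, its diagonal coefficients converge uniformly to $\kappa_1a_1^2\lambda$, and $a_1(\sigma_j)/\sigma_j\to a_1$ uniformly. By the Cauchy--Schwarz inequality and Parseval's identity, its off-diagonal coefficients satisfy
\[
\Big|\sum_{k\ge2}\kappa_ka_k(\sigma_j)a_k(\sigma_l)\Big(\frac{C_{j,l}}{\sigma_j\sigma_l}\Big)^k\Big|\lesssim C_{j,l}^2.
\]
On every set of at most $K$ neurons, the off-diagonal part therefore has Frobenius norm $o(1)$. Hence, w.h.p.\ and uniformly over all linear readouts with at most $K$ inputs,
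\begin{equation}\label{eq:ridge}
e_i=\Big(h_i+\sum_jW_{i,j}a_0(\sigma_j)\Big)^2+\kappa_1\Big[\Big\|\A_i-\sum_jw_j\A_j\Big\|^2+(\lambda+o(1))\|w\|^2\Big].
\end{equation}

\subsection*{No linear readout does better than $\kappa_1D$ (Theorem~\ref{thm:exact}, lower bound):}

\begin{lemma}\label{lem:first}
In the critical regime, let $\ell\ge0$ and $s>0$ satisfy $\ell s+\log(1+s)>2R$. Then, w.h.p., every $w$ with at most $K$ non-zero entries satisfies
\[
\Big\|\A_i-\sum_{j\ne i}w_j\A_j\Big\|^2+\ell\|w\|^2\ge\frac{\sigma_i^2}{1+s}.
\]
\end{lemma}

The left-hand side of \eqref{eq:law} decreases strictly from $\infty$ to $0$ on $(0,1]$, so $D$ is well defined. If $s>1/D-1$, then $\lambda s+\log(1+s)>2R$, and Lemma~\ref{lem:first} applies with some $\ell<\lambda$. By \eqref{eq:ridge}, w.h.p.\ every readout has $e_i\ge\kappa_1/(1+s)-o(1)$. Letting $s\downarrow1/D-1$ gives $\liminf\Elin\ge\kappa_1D$.

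\subsection*{Identical synapses obeying Dale's law attain $\kappa_1D$ (Theorem~\ref{thm:exact}, upper bound):}

If $R=0$, the zero readout suffices. Let $R>0$, so that $D<1$. Define $\psi(D):=D-1-\log D>0$ and
\[
p_*:=\sqrt{(1/D-1)(\lambda+D)}.
\]
Equation \eqref{eq:law} is equivalent to $p_*^2+\psi(D)=2R$. We divide the freedom in the choice of inputs according to this identity: one part is used to make $p$ large, and the other to make $b$ small. Let
\[
n:=\lfloor K/2\rfloor,\qquad M_1:=\big\lfloor(fN/K)^{p_*^2/(2R)}\big\rfloor,\qquad M_2:=\big\lfloor(fN/K)^{\psi(D)/(2R)}\big\rfloor.
\]
Then $M_1,M_2\to\infty$, $nM_1M_2\le fN/2$, and
\begin{equation}\label{eq:split}
\frac{2n\log M_1}P\to\frac{p_*^2}2,\qquad \frac{2n\log M_2}P\to\frac{\psi(D)}2.
\end{equation}
Form $n$ disjoint groups of each type, not containing $i$, each made of $M_2$ blocks of $M_1$ neurons. The inputs are selected in two stages.
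\begin{enumerate}
\item In each block, call the neuron with the largest $\epsilon_jg_j$ a \emph{candidate}.
\item Among the sets consisting of one candidate per group, let $J$ minimize $\big\|\sum_{j\in J}\epsilon_j\B_j/\|\B_j\|\big\|$.
\end{enumerate}
Let $v$ be the unit vector with entries $\epsilon_j/\sqrt{2n}$ on $J$ and zero elsewhere.

Given $\bxi_i$, the triples $(\epsilon_jg_j,\ \|\B_j\|,\ \epsilon_j\B_j/\|\B_j\|)$ of the candidates are i.i.d.\ across blocks and have independent components. The second stage uses only the third components. Therefore the pairs $(\epsilon_jg_j,\ P\|\B_j\|^2)$ of the selected neurons are i.i.d.\ across groups, with independent components distributed as $Y_{M_1}$ and $\chi^2_{P-1}$. In particular, $p(v)$ has variance at most $1/P$ and mean $\mu_{M_1}\sqrt{2n/P}$. By \eqref{eq:max} and \eqref{eq:split},
\begin{equation}\label{eq:p}
p(v)\to p_*\quad\text{in probability}.
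\end{equation}

\begin{lemma}\label{lem:second}
Let $\bG_{a,c}$, for $a\le k$ and $c\le M$, be independent standard normal vectors in $\R^d$. Suppose that $d\to\infty$, $k=o(d)$ and $k\log M/d\to\psi(D)/2$, where $D\in(0,1)$. Then, w.h.p.,
\[
\min_{c_1,\dots,c_k}\frac1{kd}\Big\|\sum_{a=1}^k\bG_{a,c_a}\Big\|^2\le D+o(1).
\]
\end{lemma}

Apply the lemma to the vectors $\sqrt P\epsilon_j\B_j$ of the candidates, with $k=2n$, $M=M_2$ and $d=P-1$. It shows that w.h.p.\ some choice of candidates has $b\le D+o(1)$. On the event of Lemma~\ref{lem:uniform}, we have $\|\B_j\|^2=\sigma_j^2-C_{i,j}^2/\sigma_i^2\to1$ uniformly, and any $K$ of the $\B_j$ form a matrix of bounded operator norm. Replacing $\B_j$ by $\B_j/\|\B_j\|$ thus changes $\sqrt b$ by $o(1)$, uniformly over all choices. So the set selected in the second stage also satisfies
\begin{equation}\label{eq:b}
b(v)\le D+o(1)\quad\text{w.h.p.}
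\end{equation}

Set $\gamma:=(1-D)/p_*$, $\omega:=\gamma/(a_1\sqrt{2n})$, $W_{i,j}:=\epsilon_j\omega\mathbf 1\{j\in J\}$ and $h_i:=0$. The selected $\sigma_j^2$ are i.i.d.\ copies of $\sigma^2:=(Y_{M_1}^2+\chi^2_{P-1})/P$, which tends to $1$ in every $L^q$ because $\log M_1=o(P)$. Since $\sum_{j\in J}\epsilon_j=0$, and since $a_0(\cdot)$ is continuous with polynomial growth, the first term of \eqref{eq:ridge} has expectation
\[
2n\omega^2\Var a_0(\sigma)=(\gamma/a_1)^2\Var a_0(\sigma)\to0.
\]
Moreover, w.h.p.\ $\|w-\gamma v\|=o(1)$ and $\|\A_J\|_{\mathrm{op}}=O(1)$. Combining \eqref{eq:pb}, \eqref{eq:ridge}, \eqref{eq:p} and \eqref{eq:b}, we get, w.h.p.,
\[
\frac{e_i}{\kappa_1}\le(1-\gamma p_*)^2+\gamma^2(D+\lambda)+o(1)=D^2+D(1-D)+o(1)=D+o(1).
\]
To pass to expectations, remove all inputs of readout $i$ for those $\bxi$ for which $e_i$ exceeds $\kappa_1\sigma_i^2$, the conditional error of the zero readout. As $\sigma_i^2$ is bounded in $L^2$, we conclude that $\limsup\EDale\le\kappa_1D$.

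For $\Eexc$, use the same construction with $2n$ excitatory groups, and choose $h_i$ to cancel the first term of \eqref{eq:ridge}. Since $\Elin\le\min(\EDale,\Eexc)$, Theorem~\ref{thm:exact} is proved.

\subsection*{Nonlinear readouts fail if $R_N$ is bounded (Theorem~\ref{thm:threshold}(c)):}

Take a subsequence along which $\Eany$ tends to its lower limit. Refining it, we may assume that $R_N\to R$ and that $K/N$ converges. There are two cases.

Suppose that $K/N\to0$. Let $J$ be the set of inputs of readout $i$, and let $\A_i^\perp$ be the component of $\A_i$ orthogonal to the span of $(\A_j)_{j\in J}$. Given $\bxi$, the Gaussian process $\A_i^\perp\cdot\X(t)$ is uncorrelated with the processes $(V_j)_{j\in J}$, hence independent of $(V_j,S_j)_{j\in J}$. The latter determine both $\widehat V_i$ and $(\A_i-\A_i^\perp)\cdot\overline\X$. The conditional error is therefore at least $\kappa_1\|\A_i^\perp\|^2$. By Lemma~\ref{lem:first} with $\ell=0$ and $s=e^{2R}$, w.h.p.\ this is at least $\kappa_1\sigma_i^2/(1+e^{2R})$ for every $J$.

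Suppose that $K/N$ has a positive limit, so that $N\lesssim P$. We let every readout observe all the spike trains $S=(S_1,\dots,S_N)$ in the window. We have $\E\tr\bC^2=N(1+(N+1)/P)\lesssim N$. By Markov's inequality and Lemma~\ref{lem:uniform}, with probability at least $1/2$ for large $N$, we have $\tr\bC^2\lesssim N$ and $3/4\le\sigma_j^2\le2$ for all $j$. Condition on such a $\bxi$. Let $d$ be the number of eigenvalues of $\bC$ that are at least $1/2$. Their sum is at least $N/4$ and at most $(d\tr\bC^2)^{1/2}$, so $d\gtrsim N$.

The mutual information $I$ between the potentials and $S$ is at most the mean relative entropy of the conditional law of $S$ with respect to any fixed law. Choosing independent unit-rate Poisson processes, and writing $t_0$ for the length of the window,
\[
I\le t_0\sum_{j=1}^N\E\big[(\phi\log\phi-\phi+1)(\sigma_jZ)\mid\bxi\big]\lesssim N.
\]
The projection of $(\overline V_1,\dots,\overline V_N)$ on the $d$ eigenvectors is Gaussian with covariance at least $(\kappa_1/2)\mathbf I_d$, so its differential entropy is at least $\frac d2\log(\pi e\kappa_1)$. If it can be estimated from $S$ with total mean squared error $\mathcal D$, its conditional entropy given $S$ is at most $\frac d2\log(2\pi e\mathcal D/d)$, because Gaussian laws maximize entropy \cite{CovTho06}. The two entropies differ by at most $I$. Hence $\mathcal D\ge\frac12\kappa_1d\,e^{-2I/d}\gtrsim N$, which proves (c).

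The last statement of Theorem~\ref{thm:threshold} follows from (a), (b), and (c) applied to subsequences.

\subsection*{The order $1/R_N$ cannot be improved (Theorem~\ref{thm:threshold}(d)):}

Since $\E e^{g_j^2/4}=\sqrt2$, Markov's inequality and a union bound give
\[
\Prob\Big(\max_{|J|\le K}\sum_{j\in J}g_j^2>8R_NP\Big)\le e^{R_NP}\,2^{K/2}e^{-2R_NP}\le(\sqrt2/e)^K\to0.
\]
So w.h.p.\ $\sigma_i\le|\sigma_i-p(w)|+\sqrt{8R_N}\|w\|$ for every $w$ with at most $K$ non-zero entries. By Lemma~\ref{lem:uniform}, w.h.p.\ all $\sigma_j$ are close to $1$. Then \eqref{eq:pb}, \eqref{eq:error} and the Cauchy--Schwarz inequality yield
\[
e_i\gtrsim(\sigma_i-p(w))^2+\|w\|^2\ge\frac{\sigma_i^2}{1+8R_N},
\]
which proves (d).

\subsection*{Without inhibition, the error decays logarithmically (Theorem~\ref{thm:exc}):}

Write $\nu:=\kappa_2a_2^2/a_1^2>0$ and $z:=\sqrt{2\log(N/P)}$. We must show that $\Eexc\sim\nu/z^2$.

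For the lower bound, let $W_{i,j}\ge0$. The term $k=2$ of \eqref{eq:error} involves the squared Frobenius norm of a $P\times P$ matrix with trace $\sum_jW_{i,j}a_2(\sigma_j)$. This squared norm is at least the squared trace divided by $P$. W.h.p.\ all $\sigma_j$ are $1+o(1)$, and then, for a constant $c>0$,
\[
e_i\ge\kappa_1(\sigma_i-p(w))^2+c\|w\|^2+(\nu-o(1))\frac{\|w\|_1^2}P.
\]
Let $Q:=P^{-1}\sum_{j\neq i}(g_j-z)_+^2$. We have $\E Q\le(N/P)e^{-z^2/2}=1$, so $Q\le z$ w.h.p. Since $w_j\ge0$ and $g_j\le z+(g_j-z)_+$,
\[
\sigma_i\le|\sigma_i-p(w)|+\sqrt Q\,\|w\|+z\,\frac{\|w\|_1}{\sqrt P}.
\]
The Cauchy--Schwarz inequality gives $\sigma_i^2\le e_i\big(1/\kappa_1+Q/c+z^2/(\nu-o(1))\big)$. Thus, w.h.p., every excitatory readout has $e_i\ge(\nu-o(1))/z^2$.

For the upper bound, use the readout from the proof of Theorem~\ref{thm:threshold}(b), now with $n:=\lceil P\log(N/P)\rceil$ and $M:=\lfloor(N-1)/n\rfloor$. Then $L\sim\log(N/P)$ and $L^2=o(P)$, so the right-hand side of \eqref{eq:exc} is $o(1/L)$. Under (G), $\tau(t)$ and $U(t)$ are defined at all times, and \eqref{eq:jensen} holds with $V_i+U$ in place of $V_i$. Therefore
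\[
\E(\widehat V_i-\overline V_i-\overline U)^2=o(1/z^2).
\]
By Lemma~\ref{lem:smooth} and \eqref{eq:moments}, $F(0,\tau)-a_0=a_2(\tau^2-1)/\sqrt2+O_{L^2}(1/P)$. By rotation invariance, $P\tau(t)^2$ is a sum of $P-1$ independent copies of the process $X(t)^2$, whose autocovariance is $2r^2$. Hence $\E(\overline{\tau^2}-1)^2\sim2\kappa_2/P$, and
\[
\E\overline U^2\sim\frac P{\mu_M^2a_1^2}\cdot\frac{a_2^2}2\cdot\frac{2\kappa_2}P=\frac\nu{\mu_M^2}\sim\frac\nu{z^2}.
\]
The triangle inequality in $L^2$ completes the proof of Theorem~\ref{thm:exc}.

\section{Proofs of the Lemmas}\label{sec:lemmas}

\subsection{Proof of Lemma~\ref{lem:smooth}}
Write $F(m,\tau)=\int\phi(y)(2\pi\tau^2)^{-1/2}e^{-(y-m)^2/(2\tau^2)}\rd y$. We have $\phi(y)\lesssim(1+|y|)^\alpha$ for some $\alpha$, so we may differentiate under the integral. Each partial derivative of order $k$ has the form $\tau^{-k}\E[\Pi(Z)\phi(m+\tau Z)]$ for a polynomial $\Pi$, which gives the stated bound. For $\partial_m$ the polynomial is $Z=H_1(Z)$, and for $\partial_\tau$ it is $Z^2-1=\sqrt2H_2(Z)$.

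Since $\phi$ is non-negative, non-decreasing and non-constant, we have $a_0>0$ and $2a_1=\E[(Z-Z')(\phi(Z)-\phi(Z'))]>0$, where $Z'$ is an independent copy of $Z$. Finally, $\phi$ has at most countably many discontinuities, so the $L^2$ continuity follows by dominated convergence.

\subsection{Proof of Lemma~\ref{lem:error}}
Jointly Gaussian standard variables $Z,Z'$ with correlation $q$ satisfy $\E[H_k(Z)H_l(Z')]=\delta_{k,l}q^k$. In particular, $\kappa_k=\E\big[\overline{H_k(X)}^{\,2}\big]\in[0,1]$. We have $\kappa_1>0$ by (G), and $\kappa_2>0$ because $r$ is continuous with $r(0)=1$.

Condition on $\bxi$ and expand $\phi(V_j(t))=\sum_ka_k(\sigma_j)H_k(V_j(t)/\sigma_j)$ in $L^2$. The correlation between $V_j(t)$ and $V_l(t')$ is $r(t-t')C_{j,l}/(\sigma_j\sigma_l)$. Averaging over $t,t'$ and adding the Poisson variance, we find
\begin{gather*}
\E\overline S_j=a_0(\sigma_j),\qquad \Var\overline V_i=\kappa_1\sigma_i^2,\qquad \Cov(\overline S_j,\overline V_i)=\kappa_1\frac{a_1(\sigma_j)}{\sigma_j}C_{i,j},\\
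\Cov(\overline S_j,\overline S_l)=\delta_{j,l}\frac{a_0(\sigma_j)}{\Delta t}+\sum_{k\ge1}\kappa_ka_k(\sigma_j)a_k(\sigma_l)\Big(\frac{C_{j,l}}{\sigma_j\sigma_l}\Big)^k.
\end{gather*}
Now write $e_i$ as a squared mean plus a variance, and use $C_{j,l}^k=\langle\A_j^{\otimes k},\A_l^{\otimes k}\rangle$. The terms containing $\kappa_1$ combine into the second term of \eqref{eq:error}, and the remaining variance terms form its second line.

\subsection{Proof of Lemma~\ref{lem:uniform}}
Each $C_{j,l}-\delta_{j,l}$ is an average of $P$ i.i.d.\ centered subexponential variables. Bernstein's inequality and a union bound give $\Prob(\max_{j,l}|C_{j,l}-\delta_{j,l}|>\eta)\le2N^2e^{-cP\eta^2}$ for $\eta\le1$, with $c>0$ absolute. Taking $\eta=(\log N/P)^{1/4}$ proves the first claim.

For the second claim, it suffices to consider $|J|=K$. For a matrix, let $|\cdot|_q$ be the $\ell^q$ norm of its entries. Consider the compact set
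\[
\mathcal T:=\big\{\bG\in\R^{K\times P}:\ \|\bG\|_{\mathrm{op}}\le2,\ \ |\bG\bG^{\mathrm T}-\mathbf I_K|_4^4\le K/P\big\}.
\]
For a fixed $J$, we have $\E|\A_J\A_J^{\mathrm T}-\mathbf I_K|_4^4\lesssim K^2/P^2$ and $\E\|\A_J\|_{\mathrm{op}}\le1+\sqrt{K/P}$. Since $K=o(P)$, Markov's inequality and Gaussian concentration show that $\Prob(\A_J\in\mathcal T)\ge1/2$ for large $N$. Let $z:=\sqrt{2R+2}$. By isoperimetry, $\A_J$ lies at Frobenius distance more than $z$ from $\mathcal T$ with probability at most $e^{-(R+1)P}$. There are at most $e^{R_NP}$ sets $J$, so w.h.p.\ every $\A_J$ lies within distance $z$ of some $\bG\in\mathcal T$.

On this event $\|\A_J\|_{\mathrm{op}}\le2+z$, and $\bQ:=\A_J\A_J^{\mathrm T}-\bG\bG^{\mathrm T}$ satisfies $|\bQ|_2\le4z+z^2$. On the event of the first claim, we also have $|\bQ|_\infty\le\eta+(K/P)^{1/4}=o(1)$. Hence $|\bQ|_4^4\le|\bQ|_\infty^2|\bQ|_2^2=o(1)$, and
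\[
|\A_J\A_J^{\mathrm T}-\mathbf I_K|_4\le|\bQ|_4+(K/P)^{1/4}=o(1)
\]
uniformly in $J$.

\subsection{Proof of Lemma~\ref{lem:first}}
Choose $\delta>0$ such that $\ell s+\log(1+s)-\delta>2R$, and let $\Phi(v):=p(v)^2-s\,b(v)$. For a fixed unit vector $v$, the variables $Pp(v)^2$ and $Pb(v)$ are independent, with laws $\chi^2_1$ and $\chi^2_{P-1}$. With $\beta:=1-1/P$, Markov's inequality applied to $e^{\beta P\Phi(v)/2}$ gives
\begin{align*}
\Prob\big(\Phi(v)\ge\ell s-\delta\big)&\le e^{-\beta P(\ell s-\delta)/2}(1-\beta)^{-1/2}(1+\beta s)^{-(P-1)/2}\\
&=\exp\Big(-\frac P2\big(\ell s+\log(1+s)-\delta+o(1)\big)\Big).
\end{align*}
On the event of Lemma~\ref{lem:uniform}, $\Phi$ is $\Lambda$-Lipschitz on the unit sphere of each support of size at most $K$, for a deterministic constant $\Lambda\ge\delta$. Each of these spheres has a $(\delta/\Lambda)$-net of at most $(3\Lambda/\delta)^K=e^{o(P)}$ points, so the nets contain at most $e^{(R+o(1))P}$ points in total. By a union bound, w.h.p.\ $\Phi<\ell s-\delta$ at all of these points, and hence $\Phi\le\ell s$ on all the spheres.

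By homogeneity, $p(w)^2\le s\,(b(w)+\ell\|w\|^2)$ for every $w$ with at most $K$ non-zero entries. By \eqref{eq:pb}, the quantity in the lemma is then at least $(\sigma_i-p(w))^2+p(w)^2/s\ge\sigma_i^2/(1+s)$.

\subsection{Proof of Lemma~\ref{lem:second}}
For $\mathbf c=(c_1,\dots,c_k)$, let $\bG_{\mathbf c}:=k^{-1/2}\sum_a\bG_{a,c_a}$, which is a standard normal vector. Call $\mathbf c$ \emph{good} if $\|\bG_{\mathbf c}\|^2\le Dd$, and let $\mathcal Z$ be the number of good choices. Cram\'er's theorem gives $\Prob(\chi^2_d\le Dd)=e^{-d\psi(D)/2+o(d)}$, so $\log\E\mathcal Z=o(d)$.

Suppose that $\mathbf c$ and $\mathbf c'$ agree in $qk$ places, where $q\in[0,1]$. Corresponding coordinates of $\bG_{\mathbf c}$ and $\bG_{\mathbf c'}$ then have correlation $q$. For every $\beta\ge0$,
\[
\Prob(\mathbf c,\mathbf c'\text{ good})\le e^{\beta Dd}\,\E e^{-\beta(\|\bG_{\mathbf c}\|^2+\|\bG_{\mathbf c'}\|^2)/2}=e^{\beta Dd}\big(1+2\beta+(1-q^2)\beta^2\big)^{-d/2}.
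\]
Put $y:=1/D-1$ and $\beta:=(2-q)y/2$. Using $(2-q)(1+q)\ge2$ and then Taylor's theorem,
\[
1+2\beta+(1-q^2)\beta^2\ge1+(2-q)y+\tfrac12(2-q)(1-q)y^2\ge(1+y)^{2-q}=D^{-(2-q)}.
\]
Since $\beta D=(2-q)(1-D)/2$, it follows that $\Prob(\mathbf c,\mathbf c'\text{ good})\le e^{-(2-q)d\psi(D)/2}$. There are at most $\binom k{qk}M^{(2-q)k}$ such pairs, and therefore
\[
\E\mathcal Z^2\le2^k\max_{0\le q\le1}\big(M^ke^{-d\psi(D)/2}\big)^{2-q}=e^{o(d)}.
\]
By the Cauchy--Schwarz inequality, $\Prob(\mathcal Z>0)\ge(\E\mathcal Z)^2/\E\mathcal Z^2\ge e^{-o(d)}$.

The variable $\Gamma:=\min_{\mathbf c}\|\bG_{\mathbf c}\|$ is a $1$-Lipschitz function of the vectors $\bG_{a,c}$. Gaussian concentration gives
\[
e^{-o(d)}\le\Prob\big(\Gamma\le\sqrt{Dd}\big)\le\exp\Big(-\tfrac12\big(\E\Gamma-\sqrt{Dd}\big)_+^2\Big).
\]
Hence $\E\Gamma\le\sqrt{Dd}+o(\sqrt d)$. Since $\Var\Gamma\le1$, we conclude that $\Gamma^2/d\le D+o(1)$ w.h.p.

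\end{document}
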